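\documentclass[11pt]{article}

\usepackage{enumitem}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\setlist[itemize]{noitemsep, topsep=2pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Personalized Prices and Priorities in Linear Fisher Markets:\\
Equilibrium Revenue under Deferred Acceptance is EXP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
The competitive equilibrium of a linear Fisher market can be computed in polynomial time.
Li and Tang studied what happens when sellers instead choose a price and a priority for every buyer.
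They found that pure equilibria can disappear, and asked where such markets end up.
We show that this question is intractable, with no complexity assumption, when the market is cleared by deferred acceptance with fixed tie-breaking.
With two sellers and numbers written in binary, it is EXP-hard to estimate a seller's equilibrium revenue up to an additive constant.
The corresponding decision problem is EXP-complete when prices have finite precision.
The result covers mixed, correlated and coarse correlated equilibria, because in our markets they all give almost the same revenue.
When all numbers and degrees are bounded by constants, estimating the revenue within a small constant fraction of the total budget is still NP-hard.
The proofs show that a personalized duopoly can simulate any zero-sum game whose payoffs are computed by a circuit.
They use the sellers' freedom to choose priorities separately from prices.
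\end{abstract}

\section{Introduction}

A linear Fisher market with price-taking participants is easy to predict.
Its competitive equilibrium solves a convex program \citep{EG59} and can be found in strongly polynomial time \citep{Orlin10}.
Large online platforms, however, are not price takers.
They can quote each buyer a different price, and they decide which buyer is served first.

\citet{LT24a} introduced a model of this kind of competition.
Sellers post prices and priorities, and trade follows a stable allocation.
They showed that without personalization the competitive equilibrium survives as a maximin equilibrium.
With personalization, a market with two buyers and two sellers can have no pure equilibrium, and maximizing or minimizing revenue over the stable allocations of a fixed strategy profile is APX-hard.
They took this as evidence that personalized markets are unpredictable, and left open which states, possibly dynamic ones, these markets reach.

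Work on neighboring models does not settle the question.
When buyers divide their budgets by a proportional rule, the sellers' game has a unique pure equilibrium \citep{LT24b}.
For non-rival goods sold to buyers with budgets, pure equilibria can fail to exist and optimal nonlinear pricing is NP-hard \citep{CGSS26}.
In Bertrand networks, where each of many sellers posts one price, approximate Nash equilibrium is PPAD-complete \citep{HS26}.
We know of no earlier complexity result for the mixed or correlated equilibria of personalized pricing in Fisher markets.

\subsection{Predicting a Personalized Market}

There is a good reason to expect a personalized duopoly to be predictable after all.
The two sellers compete for a fixed amount of money, so their game resembles a constant-sum game.
In such a game the lack of a pure equilibrium does little harm.
The players randomize, all equilibria give the same payoffs, and no-regret learning finds these payoffs.
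The hardness of choosing among stable allocations also goes away once the market fixes a clearing rule.
The standard rule is deferred acceptance \citep{GS62}, on which the algorithm of \citet{LT24a} is based.

We therefore fix this rule and ask for a single number, the revenue of one seller.
An algorithm may report the revenue in any approximate coarse correlated equilibrium of its choice.
This is a weak requirement: such equilibria include the long-run play of all no-regret learners, and they can be computed in polynomial time in many succinct games whose Nash equilibria are hard to find \citep{PR08}.

\subsection{Our Results}

In the first three results, sellers choose both prices and priorities, and the market is cleared by buyer-proposing or seller-proposing deferred acceptance with fixed tie-breaking orders.

\textbf{An unconditional lower bound.}
Given a duopoly with total budget $B$ and a number $R$, it is EXP-hard to tell whether seller 1 can guarantee itself $R+1$ or seller 2 can guarantee itself $B-R+1$ (Theorem~\ref{thm:exp}).
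With finite-precision prices the problem is EXP-complete.
Hence no deterministic polynomial-time algorithm predicts equilibrium revenue, even if $\mathrm{P}=\mathrm{NP}$.
Equilibrium selection is not the source of the difficulty.
In our markets approximate Nash equilibria exist, and all equilibria divide the budget in almost the same way.

\textbf{Hardness of coarse predictions.}
The first result uses exponentially large budgets.
If all numbers and degrees are bounded by constants, it is still NP-hard to estimate a seller's share of the total budget within a small constant (Theorem~\ref{thm:np}).

\textbf{What a duopoly can express.}
Both results follow from a simulation theorem (Theorem~\ref{thm:simulation}).
For every function computed by a circuit, we build a duopoly whose equilibrium revenue encodes the value of an associated zero-sum game to any desired accuracy.
The market has only budgets, supplies and linear valuations, and each buyer values at most four items.

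\textbf{Comparison with non-personalized pricing.}
If neither prices nor priorities are personalized, then under a suitable rationing rule every coarse correlated equilibrium gives each seller its competitive revenue (Proposition~\ref{prop:uniform}).
This is a short variant of known results.
It shows that, for one fixed clearing rule, allowing personalization moves the prediction problem from polynomial time to EXP-hard.

\subsection{Computational Techniques and Structures}

The main text states the results and assembles the reductions.
The two constructions are in the appendix.

Zero-sum games whose payoffs are given by a circuit are known to be EXP-complete to solve \citep{FKS95,FIKU08}, and so is a general form of Colonel Blotto \citep{BBDHPS19}.
In those problems the circuit is part of the input.
A market has no circuit in it, and the players choose every price and priority that might be used to build one.
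We deal with this in three steps.

First, we make each seller evaluate a circuit out of self-interest.
Serving a contested buyer displaces other customers, who move to other items of the same seller, and the cheapest way to serve them all follows the gates.
Computing by displacement is familiar from stable matching \citep{MS92}, and exponentially scaled capacities from the P-completeness of maximum flow \citep{GSS82}.
The new difficulty is that a seller may turn a contested buyer away when serving it is inconvenient.
We show that its rival can make this unprofitable by occasionally posting unusually high prices.

Second, the sellers now face simultaneous first-price auctions for the contested buyers.
We do not solve these auctions.
A seller can copy the marginal distribution of its rival's bid in each auction, which makes the expected payments cancel.
What remains is a \emph{rank game}, in which each seller chooses only how to correlate its bids.
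This is similar in spirit to the equivalence between bidding games and random-turn games \citep{LLPSU99}, and to the separation of marginals from couplings in Blotto games \citep{Roberson06}.

Third, we show that rank games are hard.
The circuit sees only who wins each auction, so each seller can interfere with what the other is trying to signal.
We give a code through which both sellers send a message at once, with exponentially small bias.
The hard games that we transmit come from the interactive proofs of \citet{GKR15}.

\section{Preliminaries}

A \textbf{linear Fisher market} has buyers $i$ with budgets $B_i>0$, divisible items $j$ with supplies $s_j>0$, and values $v_{i,j}\ge 0$ per unit.
Supplies can be normalized to $1$ by changing units.
Every buyer values some item and every item is valued by some buyer.
Pairs with $v_{i,j}=0$ never trade and are omitted from all sums and orders.
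All data are rational numbers written in binary.
We write $B=\sum_i B_i$ and $t^+=\max\{t,0\}$.

At a \textbf{competitive equilibrium} $(p^*,x^*)$, all items are sold and every buyer spends its whole budget on items maximizing $v_{i,j}/p^*_j$.
The prices $p^*$ are positive, unique and computable in polynomial time \citep{EG59,Orlin10}.

We use the fixed pricing market of \citet{LT24a}.
The items are partitioned among sellers, and a \textbf{duopoly} has two sellers.
For each of its items $j$, a seller chooses a price $p_{i,j}>0$ for every buyer and a \textbf{priority}, which is a total preorder on buyers.
Buyer $i$ ranks items by their \textbf{bang-per-buck} $v_{i,j}/p_{i,j}$.
An allocation $x\ge 0$ that respects budgets and supplies is \textbf{stable} if, for every pair with $v_{i,j}>0$, at least one of the following holds:
\begin{itemize}
\item buyer $i$ spends its whole budget on items that it ranks at least as high as $j$;
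\item item $j$ is sold entirely to buyers whose priority is at least that of $i$.
\end{itemize}
A seller's payoff is its revenue.

We consider two strategy spaces.
With \textbf{real prices}, any positive price is allowed.
With \textbf{$b$-bit prices}, a price is a ratio of two positive integers below $2^b$, where $b$ is given in unary.
The second game is finite, so it always has a mixed Nash equilibrium.

A \textbf{$\Delta$-coarse correlated equilibrium} ($\Delta$-CCE) is a distribution over strategy profiles from which no seller gains more than $\Delta$ in expectation by switching to a fixed strategy.
Mixed Nash and correlated equilibria are $0$-CCEs.
The empirical distribution of play with average regret at most $\Delta$ is a $\Delta$-CCE.

\section{Deferred Acceptance and Guaranteed Revenue}
\label{sec:clearing}

Fix, before play, a tie-breaking order for each buyer and each item.
Every strategy profile then induces strict orders $\succ_i$ and $\succ_j$.
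We write deferred acceptance as a monotone iteration, in the manner of \citet{Fleiner03}.
Below, $m_{i,j}$ is the money that buyer $i$ brings to item $j$, and $a_{i,j}$ is the amount of $j$ available to $i$.

\begin{definition}
\textbf{Deferred acceptance} alternates the updates
\begin{equation}\label{eq:da}
m_{i,j}\leftarrow\Big(B_i-\sum_{j'\succ_i j}p_{i,j'}\,a_{i,j'}\Big)^+,
\qquad
a_{i,j}\leftarrow\Big(s_j-\sum_{i'\succ_j i}\frac{m_{i',j}}{p_{i',j}}\Big)^+ .
\end{equation}
The buyer-proposing version starts from $a_{i,j}=s_j$, and the seller-proposing version from $a_{i,j}=0$.
The allocation is $x_{i,j}=\min\{a_{i,j},\,m_{i,j}/p_{i,j}\}$, evaluated at the limit.
\end{definition}

\begin{lemma}\label{lem:da}
In the two versions, $a$ converges to the greatest and to the least fixed point of \eqref{eq:da}, respectively.
The allocation is stable for the tie-broken orders, and hence stable.
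\end{lemma}
\begin{proof}
Both updates are continuous and order-reversing, so their composition is continuous and order-preserving.
This gives the first claim.
At a fixed point, if $j'$ directly follows $j$ in the order of buyer $i$, then $m_{i,j'}=(m_{i,j}-p_{i,j}a_{i,j})^+=m_{i,j}-p_{i,j}x_{i,j}$.
So $m_{i,j}$ is the budget left after paying for better items.
Likewise $a_{i,j}$ is the supply left after serving buyers of higher priority.
The amount $x_{i,j}$ exceeds neither of these limits and exhausts one of them.
\end{proof}

A mixed strategy \textbf{guarantees} $R$ if it earns at least $R$ in expectation against all strategies of the other sellers.

\begin{definition}
A duopoly is \textbf{$\Delta$-determined at $R$} if seller 1 can guarantee $R-\Delta$ and seller 2 can guarantee $B-R-\Delta$.
It is \textbf{$\Delta$-determined} if this holds for some $R$.
\end{definition}

In a $\Delta'$-CCE, each seller earns at least what it can guarantee, minus $\Delta'$.
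Total revenue never exceeds $B$.
So if a duopoly is $\Delta$-determined at $R$, every $\Delta'$-CCE gives seller 1 a revenue within $\Delta+\Delta'$ of $R$.
Moreover, the two guaranteeing strategies form a $2\Delta$-Nash equilibrium.

\section{Non-personalized Pricing Markets}
\label{sec:uniform}

We first record a benchmark.
Suppose that each item has a single price $p_j$ and all its buyers have equal priority.
Let $y_{i,j}=p_jx_{i,j}$.
Among feasible allocations of maximum revenue, choose one that maximizes $\sum_{i,j}y_{i,j}\ln(v_{i,j}/p_j)$, which is the objective of \citet{Shmyrev09} at fixed prices.
This allocation is stable, since an unsold item would otherwise allow us to increase one of the two objectives.

The next statement is a variant of the maximin theorem of \citet{LT24a}.
See also the discussion of rival goods by \citet{CGSS26}.

\begin{proposition}\label{prop:uniform}
Without personalization and under the rule above, an item priced at $p^*_j$ is sold out, whatever the other prices are.
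Hence, with real prices, $p^*$ is a Nash equilibrium and every $0$-CCE gives each seller exactly its competitive revenue.
\end{proposition}
\begin{proof}
Suppose that $p_{j_0}=p^*_{j_0}$ and $j_0$ is not sold out.
Let $J'$ be the set of endpoints of paths $j_0,i_1,j_1,\dots,i_r,j_r$, $r\ge0$, with $x^*_{i_t,j_{t-1}}>0$ and $x_{i_t,j_t}>0$ for all $t$.
Along such a path, every $i_t$ can move the same small amount of money from $j_t$ to $j_{t-1}$.
This frees some supply of $j_r$.
Since revenue is maximum, every buyer who buys from $J'$ in $x^*$ spends its whole budget in $x$.
By the definition of $J'$, it spends only on $J'$.
So the items of $J'$ together earn at least their competitive revenue.

Item $j_0$ earns less than its competitive revenue, so some $j_r\in J'$ earns more, and $p_{j_r}>p^*_{j_r}$.
Optimality of $x^*$ gives $v_{i_t,j_{t-1}}/v_{i_t,j_t}\ge p^*_{j_{t-1}}/p^*_{j_t}$.
Therefore moving money along the path to $j_r$ increases the second objective at rate at least $\ln(p_{j_r}/p^*_{j_r})>0$, a contradiction.
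Thus every seller can guarantee its competitive revenue, and these revenues sum to $B$.
\end{proof}

One may use this rule on fully non-personalized profiles and deferred acceptance on all others.
The hardness results below also hold for this combined rule, because the guaranteeing strategies that we construct are always personalized.

\section{Personalized Pricing Markets}
\label{sec:personalized}

From now on, sellers choose personalized prices and arbitrary priorities.
The market is cleared by either version of deferred acceptance, with any fixed tie-breaking orders.

\begin{theorem}[Exponential hardness]\label{thm:exp}
Under deferred acceptance, given a duopoly and a rational number $R$, it is EXP-hard to distinguish between the following cases:
\begin{itemize}
\item seller 1 can guarantee $R+1$;
\item seller 2 can guarantee $B-R+1$.
\end{itemize}
This holds with real prices and with $b$-bit prices.
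For every fixed $\Delta>0$, it holds even if the duopoly is $\Delta$-determined and each buyer values at most four items.
With $b$-bit prices, the problem is EXP-complete.
\end{theorem}

\begin{theorem}[Constant-error hardness]\label{thm:np}
There is a constant $c>0$ such that, under deferred acceptance, it is NP-hard to distinguish whether seller 1 can guarantee $R+cB$ or seller 2 can guarantee $B-R+cB$.
This holds with real prices and with $b$-bit prices.
It holds even if all budgets, supplies and values come from a fixed finite set, each buyer values at most four items, and each item is valued by $O(1)$ buyers.
\end{theorem}

\begin{corollary}\label{cor:cce}
Consider duopolies with $b$-bit prices, cleared by deferred acceptance.
There is $c'>0$ such that no deterministic algorithm with running time $O(2^{N^{c'}})$ on inputs of length $N$ always outputs a number within $1/4$ of seller 1's revenue in some $\frac12$-CCE.
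Moreover, it is NP-hard to output a number within $cB/4$ of its revenue in some $\frac{cB}{2}$-CCE.
\end{corollary}
\begin{proof}
Such outputs separate the two cases of Theorems~\ref{thm:exp} and~\ref{thm:np}, respectively.
The time bound follows from the time hierarchy theorem.
\end{proof}

In particular, unless $\mathrm{P}=\mathrm{NP}$, no learning process whose play and revenues can be simulated in deterministic polynomial time brings both sellers' average regret below $cB/2$ in every duopoly.

\subsection{Rank Games}

A \textbf{copula} is a distribution on $[0,1]^n$ whose marginals are all uniform.

\begin{definition}
Let $f:\{0,1\}^n\to\mathbb{R}$.
In the \textbf{rank game} of $f$, seller 1 chooses a copula $C$ and seller 2 chooses a copula $D$.
Rank vectors $u\sim C$ and $w\sim D$ are drawn independently.
Let $z_i=1$ if $u_i>w_i$ and $z_i=0$ otherwise.
Seller 2 pays $f(z)$ to seller 1.
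We write $\val(f)=\inf_D\sup_C\E f(z)$.
\end{definition}

A \textbf{weighted monotone circuit} has $n$ inputs and AND and OR gates of fan-in two.
Inputs and gates are both called nodes.
Each node $g$ computes a Boolean function $g(z)$ and has a rational weight $\omega_g\in[-1,1]$.
The circuit represents the function $f(z)=\sum_g\omega_g\,g(z)$.
Define
\[
\sigma_g=1+\sum_{\text{wires } g\to g'}\sigma_{g'},\qquad K=\max_g\sigma_g,\qquad S=\sum_g\sigma_g .
\]
Thus $\sigma_g$ counts the paths that start at $g$, and it has polynomial bit length.
Note that $|f|\le S$, and that flipping one input changes $f$ by at most $K$.

\begin{theorem}[Simulation]\label{thm:simulation}
Let a weighted monotone circuit represent $f$, and let $1/\delta$ be a positive integer.
In time polynomial in the length of the circuit and in $\log(1/\delta)$, one can construct a duopoly and rational numbers $R_0$ and $\epsilon>0$ such that, under deferred acceptance, the duopoly is
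\[
10\,\delta\epsilon S\text{-determined at } R_0+\epsilon\val(f).
\]
The guaranteeing strategies use prices of polynomial bit length, and their guarantees hold against all real prices.
Each buyer values at most four items, and $\epsilon$ depends only on $K$ and $\delta$.
If $K$ and $1/\delta$ are bounded and the weights come from a fixed finite set, then all market data come from a fixed finite set, each item is valued by $O(1)$ buyers, and $B=O(S)$.
\end{theorem}

\begin{theorem}[Hardness of rank games]\label{thm:rank}
\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item Given a Boolean circuit that computes the binary expansion of a dyadic-valued function $f$, and a rational $\gamma>0$, it is EXP-hard to distinguish $\val(f)\ge\gamma/2$ from $\val(f)\le-\gamma/2$.
\item Fix $\nu>0$.
Given a cubic graph on $N$ vertices, one can construct in polynomial time a function $f$ such that $\val(f)$ is within $\nu N$ of the maximum cut.
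Here $f$ is a sum of $O(N)$ dyadic-valued functions from a fixed finite family, and each coordinate occurs in $O(1)$ of them.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:simulation} is proved in Appendix~\ref{app:simulation} and Theorem~\ref{thm:rank} in Appendix~\ref{app:rank}.
To connect them, we remove negations with the pseudo-complements of \citet{Berkowitz82}.

\begin{lemma}\label{lem:monotone}
Given a Boolean circuit for a dyadic-valued function $f$, one can find in polynomial time rationals $c_0$ and $c_1>0$ and a weighted monotone circuit representing a function $\tilde f$ with $f=c_0+c_1\tilde f$.
Consequently $\val(f)=c_0+c_1\val(\tilde f)$.
\end{lemma}
\begin{proof}
In two's complement, $f$ is a linear combination of its output bits, so it suffices to treat one Boolean function $\varphi$.
Let $\mathrm{Th}_r$ test whether at least $r$ of its arguments equal $1$.
It has a monotone circuit of polynomial size.
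Push the negations of $\varphi$ to the inputs, and replace each $\neg z_i$ by $\mathrm{Th}_r(z_{-i})$.
The resulting monotone circuit $\varphi_r$ agrees with $\varphi$ whenever $\sum_iz_i=r$.
Hence
\[
\varphi=\sum_{r=0}^n\big[(\varphi_r\wedge\mathrm{Th}_r)-(\varphi_r\wedge\mathrm{Th}_{r+1})\big].
\]
Eliminate constant nodes and scale the weights into $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Take $f$ and $\gamma$ from Theorem~\ref{thm:rank}(a) and apply Lemma~\ref{lem:monotone}.
Put $\gamma'=\gamma/(2c_1)$.
Then $\val(\tilde f)$ is at least $-c_0/c_1+\gamma'$ or at most $-c_0/c_1-\gamma'$.
Apply Theorem~\ref{thm:simulation} to $\tilde f$ with $10\delta S\le\min\{1,\Delta\}\,\gamma'/2$, and let $R=R_0-\epsilon c_0/c_1$.
In the first case seller 1 guarantees $R+\epsilon\gamma'/2$.
In the second, seller 2 guarantees $B-R+\epsilon\gamma'/2$.
Now multiply $R$ and all budgets and prices by $2/(\epsilon\gamma')$, which does not change any allocation.
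This gives the stated gap in a $\Delta$-determined duopoly.
A polynomial value of $b$ accommodates both guaranteeing strategies.

For membership, note that with $b$-bit prices each seller has exponentially many pure strategies.
The extreme fixed point of \eqref{eq:da} can be found in exponential time.
For every choice of which positive parts vanish, the fixed points form a polytope, over which we maximize or minimize $\sum_{i,j}a_{i,j}$.
We can therefore write down the revenue matrix of seller 1 and compute its best guarantee by linear programming.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
There is $\nu_0>0$ for which it is NP-hard to tell, given a cubic graph on $N$ vertices and a number $T$, whether the maximum cut is at least $T+\nu_0N$ or at most $T-\nu_0N$ \citep{BK99}.
Apply Theorem~\ref{thm:rank}(b) with $\nu=\nu_0/4$.
Apply Lemma~\ref{lem:monotone} to each summand separately, sharing only the inputs.
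After rescaling, $f=c_0+c_1\tilde f$, where $c_1$ is a constant, $K=O(1)$, $S=O(N)$, and the weights come from a fixed finite set.
Apply Theorem~\ref{thm:simulation} with a constant $\delta$ such that $10\delta S\le\nu_0N/(4c_1)$, and let $R=R_0+\epsilon(T-c_0)/c_1$.
According to the case, seller 1 guarantees $R$ or seller 2 guarantees $B-R$, with a surplus of $\epsilon\nu_0N/(2c_1)$.
Since $B=O(N)$ and $\epsilon=\Omega(1)$, this surplus is at least $cB$ for a constant $c>0$.
\end{proof}

\section{Conclusion and Future Works}

We have shown that the revenue of a personalized duopoly under deferred acceptance can be essentially unique and still take exponential time to compute.
So no general description of the no-regret outcomes of these markets can be both precise and efficiently computable.

Our proofs leave three questions open.
First, they need priorities that differ from the order of prices, since a contested buyer is served ahead of customers who pay more.
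We do not know the complexity when priorities must follow prices.
Second, they use a monotonicity property of deferred acceptance (Lemma~\ref{lem:rationing}), and do not cover every rule for selecting a stable allocation.
Third, the constant in Theorem~\ref{thm:np} is very small, and it would be useful to know how well market shares can be approximated in polynomial time.

\clearpage
\appendix

\section{Proof of Theorem \ref{thm:simulation}}
\label{app:simulation}

\subsection{From Rank Games to Auctions}

We start with a finite game of $n$ simultaneous auctions.
Let $Q=2K/\delta$ and $t_r=-K+r\delta$ for integers $r$, so that $t_0=-K$ and $t_Q=K$.
A seller chooses $\alpha\in\{0,\dots,Q\}^n$ and bids $t_{\alpha_i}$ in auction $i$.
Its rival is described by $\tau\in\{0,\dots,Q+1\}^n$, where $\tau_i$ is the number of the bids $t_0,\dots,t_Q$ that the rival beats in auction $i$.
Let $z_i=1$ if $\alpha_i\ge\tau_i$ and $z_i=0$ otherwise, and define
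\[
U_f(\alpha,\tau)=f(z)+\sum_i\big[(1-z_i)\,t_{\tau_i-1}-z_i\,t_{\alpha_i}\big].
\]

\begin{lemma}[Copying bids]\label{lem:copy}
Suppose that flipping one coordinate changes $f$ by at most $K$.
Then some distribution of $\alpha$ satisfies $\E\, U_f(\alpha,\tau)\ge\val(f)-2\delta n$ for every $\tau$.
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to respond to a given distribution of $\tau$.
We may also allow $\alpha_i\in\{-1,Q+1\}$, because replacing these by $0$ and $Q$ never decreases $U_f$.
Indeed, if $z_i$ does not change, the seller pays no more.
If $z_i$ changes, the $i$th bracket increases by at least $2K$, while $f$ decreases by at most $K$.

For each $i$, split $[0,1]$ into consecutive intervals $I_{i,0},\dots,I_{i,Q+1}$ of lengths $\Pr[\tau_i=r]$.
Given $\tau$, draw each $w_i$ independently and uniformly from $I_{i,\tau_i}$.
The law of $w$ is a copula.
Choose a copula $C$ that earns at least $\val(f)-\delta$ against it.

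The seller draws $u\sim C$ and finds the indices $r_i$ with $u_i\in I_{i,r_i}$.
It draws each $u'_i$ independently and uniformly from $I_{i,r_i}$.
It sets $\alpha_i=r_i$ if $u_i>u'_i$, and $\alpha_i=r_i-1$ otherwise.
Then $z_i=1$ exactly when $r_i>\tau_i$, or when $r_i=\tau_i$ and $u_i>u_i'$.
Given $(u,\tau)$, the vector $z$ therefore has the same law as in the rank game, so $\E f(z)\ge\val(f)-\delta$.

For each $i$, the indices $r_i$ and $\tau_i$ are independent and identically distributed.
Given that both equal the same $r$, the bit $z_i$ is a fair coin.
Hence $\E[z_it_{r_i}]=\E[(1-z_i)t_{\tau_i}]$.
Since $t_{\alpha_i}\le t_{r_i}$ and $t_{\tau_i-1}=t_{\tau_i}-\delta$, each bracket has expectation at least $-\delta$.
\end{proof}

\subsection{The Market}

Let $L$ be the least integer with $(4/3)^L\ge4K/\delta$, and put
\[
\epsilon=\frac{\delta}{2^{L+2}K},\qquad \eta=\frac{\epsilon\delta}{10},\qquad \lambda=\frac2\eta,\qquad \bar q_i=\sigma_i-\epsilon K\quad\text{for each input } i.
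\]
Seller 1 is associated with the given circuit.
Seller 2 is associated with the dual circuit, in which AND and OR are exchanged.
On input $\one-z$, node $g$ of the dual circuit has value $1-g(z)$.
We write $k'$ for the rival of seller $k$.
Some items are assigned a \emph{cost} $c_j$.
This is only a parameter of the construction, and the outlets below turn it into an opportunity cost.

\textbf{Circuit items.}
Seller $k$ owns the items in Table~\ref{tab:items}, where gate types refer to its own circuit.

\begin{table}[h]
\centering
\begin{tabular}{llcl}
\toprule
item & one for each & supply & cost\\
\midrule
main item $M_g$ & node $g$ & $\sigma_g$ & $0$\\
side item $X_g$ & gate $g$ & $\sigma_g$ & $1-\epsilon$ for AND, \ $1+\epsilon$ for OR\\
output item $O_g$ & node $g$ & $1$ & $1-\epsilon\omega_g$ for seller 1, \ $1$ for seller 2\\
\bottomrule
\end{tabular}
\caption{The circuit items of one seller.}
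\label{tab:items}
\end{table}

\textbf{Contested buyers.}
For each input $i$ there is a buyer $i$ with budget $2\bar q_i$.
It values the item $M_i$ of each seller at $1$.

\textbf{Carriers.}
Each seller has the following buyers, called its \emph{carriers}.
A carrier $h$ has a size $d_h$ and a list of circuit items of that seller.
\begin{itemize}
\item For each wire $g\to g'$ there is a carrier of size $\sigma_{g'}$, which \emph{leaves} $g$ and \emph{enters} $g'$.
Its list is $(M_g,X_{g'},M_{g'})$ if $g'$ is an AND gate, and $(M_g,M_{g'},X_{g'})$ if $g'$ is an OR gate.
\item For each node $g$ there is a carrier of size $1$, which leaves $g$ and has the list $(M_g,O_g)$.
\end{itemize}
Carrier $h$ has budget $\lambda d_h$.
It values the first, second and (if present) third item of its list at $1+\eta$, $1+\eta/2$ and $1$.
It also values at $1$ a \emph{threat item} $T_h$, which belongs to the other seller and has supply $d_h$ and cost $\lambda$.
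The carriers leaving $g$ have total size $\sigma_g$, so each seller's carriers have total size $S$.

\textbf{Outlets.}
Each item $j$ of positive cost has an \emph{outlet buyer} with budget $\Lambda_j=c_js_j/\eta^2$.
This buyer values $j$ at $c_j$.
It also values at $1$ a \emph{shield item} of supply $\Lambda_j$, which belongs to the seller that does not own $j$.
Shield items have no outlets.

All other values are zero.
The claims of Theorem~\ref{thm:simulation} on running time, degrees and market data follow directly from this description.

\textbf{Reference states.}
The \emph{load} $\ell_j$ of an item is the amount sold to contested buyers and carriers.
For $\zeta\in\{0,1\}^n$, evaluate the circuit of seller $k$ on $\zeta$, and call a node \emph{on} or \emph{off} according to its value.
The \emph{reference state} of seller $k$ at $\zeta$ is the following assignment of its circuit items.
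Contested buyer $i$ takes $\sigma_i\zeta_i$ units of $M_i$.
A carrier $h$ leaving an off node takes $d_h$ units of its first item.
A carrier leaving an on node takes $d_h$ units of its second item, except that when two such carriers enter the same gate, one of them takes the third item.

In this state $M_g$ is used entirely by the carriers leaving $g$ if $g$ is off.
If $g$ is on, it is used entirely by a contested buyer or by a carrier entering $g$.
Every displaced unit ends at a side or output item, so these items have total load $\sum_i\sigma_i\zeta_i$.
Marking reference quantities with $\circ$, we define $\Phi_k$ by
\[
\sum_{j\text{ circuit item of }k}c_j\ell^\circ_j=\sum_i\sigma_i\zeta_i+\epsilon\,\Phi_k(\zeta).
\]

We compare $\Phi_1(z)$ with $\Phi_2(\one-z)$.
Let a gate $g$ of the given circuit have input values $e$ and $e'$.
If it is an AND gate, its side item contributes $-\sigma_g(e\vee e')$ to the former and $\sigma_g(1-(e\vee e'))$ to the latter.
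If it is an OR gate, the contributions are $\sigma_gee'$ and $-\sigma_g(1-ee')$.
In both cases the difference is constant.
The output items contribute $-f(z)$ and $0$.
Therefore
\begin{equation}\label{eq:phi}
\Phi_2(\one-z)-\Phi_1(z)=f(z)+\phi,\qquad\text{where }\ \phi=\sum_{g\text{ AND}}\sigma_g-\sum_{g\text{ OR}}\sigma_g .
\end{equation}

\subsection{Revenue of a Standard Strategy}

Given quantities $q_i\in(0,\sigma_i]$, the \textbf{standard strategy} of seller $k$ posts the following prices:
\begin{itemize}
\item $2\bar q_i/q_i$ to contested buyer $i$, whose budget then buys exactly $q_i$ units;
\item $\lambda$ to its own carriers, on every item of their lists;
\item $\lambda(1+\eta)$ to the rival's carriers, on its threat items;
\item $(1-\eta^2)c_j$ to the outlet buyer of each of its items $j$, and $1$ on its shield items.
\end{itemize}
Outlet buyers have strictly lowest priority.
On $M_g$, the carriers leaving $g$ have strictly lower priority than the contested buyer or the carriers entering $g$.
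The remaining priorities are fixed arbitrarily, independently of $q$.

Define
\[
A_k=\sum_{h\text{ carrier of }k}\lambda d_h+\sum_{j\text{ of }k,\ c_j>0}c_js_j+\sum_{j\text{ of }k',\ c_j>0}(\Lambda_j-c_js_j).
\]
Then $A_1+A_2$ is the total budget of all carriers and outlet buyers.

\begin{lemma}\label{lem:account}
Let seller $k$ play a standard strategy, let $k'$ play any strategy, and consider any stable allocation.
Suppose that contested buyer $i$ buys $y_i$ units from $k$ for a payment of $\pi_i$, and buys $y_i'$ units from $k'$.
Then for every $\zeta\in\{0,1\}^n$, the revenue of $k$ is at least
\[
A_k+\sum_i(\pi_i-y_i+y'_i)+\epsilon\big[\Phi_{k'}(\one-\zeta)-\Phi_k(\zeta)\big]-\epsilon\sum_i\mathrm{err}_i-10\eta S,
\]
where $\mathrm{err}_i=|y_i-\sigma_i\zeta_i|+|y'_i-\sigma_i(1-\zeta_i)|$.
\end{lemma}

\begin{proof}
We first express the revenue through the costs of the two sellers, and then bound each cost.

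\textbf{Outlets.}
Every item $j$ of seller $k$ with $c_j>0$ is sold out.
Otherwise its outlet buyer would spend all of $\Lambda_j$ at bang-per-buck at least $1/(1-\eta^2)$.
But it can spend at most $(1-\eta^2)\Lambda_j$ on the shield at such a rate, and less than $c_js_j=\eta^2\Lambda_j$ on $j$.
So this buyer pays seller $k$ exactly $(1-\eta^2)c_j(s_j-\ell_j)$.

Now let $j$ belong to $k'$, with $c_j>0$.
Either its shield is sold out, or its outlet buyer spends everything at bang-per-buck at least $1$, and so pays at most $c_j$ per unit of $j$.
In both cases the shield earns seller $k$ at least $\Lambda_j-c_j(s_j-\ell_j)$.

\textbf{Carriers of $k$.}
Such a carrier $h$ can afford at most $d_h$ units from $k$.
We claim that it spends its whole budget at bang-per-buck at least $1/\lambda$.
If not, stability implies that all items after the first on its list are sold entirely to buyers of at least its priority.
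For a wire, these items have total supply $2d_h$ and go to the two carriers entering the gate.
For an output item, the supply is $d_h$ and goes to $h$.
Either way $h$ buys $d_h$ units from $k$, a contradiction.

Hence $h$ pays at most $\lambda$ per unit of $T_h$, and it pays seller $k$ at least $\lambda d_h-\lambda\ell_{T_h}$.
The loss $\lambda\ell_{T_h}$ is offset by the same term in the revenue of the shield of $T_h$.

\textbf{Carriers of $k'$.}
Let such a carrier $h$ buy $x_h$ units from $k'$.
It has top priority on $T_h$ and cannot afford all of it.
So it spends its whole budget, and pays $k'$ at most $\lambda(1+\eta)^2$ per unit.
This gives $\ell_{T_h}\ge d_h/(1+\eta)-(1+\eta)x_h$, and hence $\ell_{T_h}\ge(d_h-x_h)^+-2\eta d_h$.
Including its outlet sales, $T_h$ earns
\[
\lambda(1+\eta)\ell_{T_h}+(1-\eta^2)\lambda(d_h-\ell_{T_h})\ \ge\ \lambda d_h+2\ell_{T_h}-2\eta d_h\ \ge\ \lambda d_h+2(d_h-x_h)^+-6\eta d_h .
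\]

The side and output items of $k$ have costs at most $2$ and total supply at most $2S$, so their outlet discounts amount to at most $4\eta S$.
Adding up, the revenue of $k$ is at least
\begin{equation}\label{eq:sum}
A_k+\sum_i\pi_i-\mathrm{cost}_k+\Big[\mathrm{cost}_{k'}+2\sum_{h\text{ carrier of }k'}(d_h-x_h)^+\Big]-10\eta S,
\end{equation}
where $\mathrm{cost}_k=\sum_jc_j\ell_j$ is taken over the circuit items of $k$, and likewise for $k'$.

\textbf{The cost of $k$.}
We compare the allocation with the reference state of $k$ at $\zeta$.
For a carrier $h$ of $k$, let $e_h\le d_h$ be the amount it buys from the items after the first on its list.
For a gate $g$, let $y_g$ be the amount of $M_g$ sold to the carriers entering $g$.
For inputs, $y_g$ is already defined.

Put $r_g=y_g-\sum_{h\text{ leaving }g}e_h$.
Then $r_g\ge0$: if some $e_h$ in this sum is positive, $M_g$ is sold out, so the carriers leaving $g$ already obtain $\sigma_g-y_g$ units from it.
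If $g$ is off, then $y^\circ_g=0$ and $e^\circ_h=0$ for all $h$ leaving $g$.
If $g$ is on, then $y_g^\circ=\sigma_g$ and $e_h^\circ=d_h$.
In both cases
\[
\sum_{h\text{ leaving }g}|e_h-e^\circ_h|\le|y_g-y^\circ_g|+r_g .
\]

At a gate $g$, stability implies that the entering carriers buy their third item only after they have exhausted their second.
So if $E$ is the sum of their two values $e_h$, they buy $\min\{E,\sigma_g\}$ of the second item and $(E-\sigma_g)^+$ of the third.
The same rule holds in the reference state.
Both expressions are nondecreasing in $E$ and they add up to $E$, so
\[
|y_g-y_g^\circ|+|\ell_{X_g}-\ell^\circ_{X_g}|\le\sum_{h\text{ entering }g}|e_h-e^\circ_h| .
\]
Sum over the circuit, and let $r=\sum_gr_g$.
With $j$ ranging over the side and output items of $k$, we obtain
\[
\sum_j\ell_j=\sum_iy_i-r,\qquad \sum_j|\ell_j-\ell_j^\circ|\le\sum_i|y_i-\sigma_i\zeta_i|+r .
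\]
Since $|c_j-1|\le\epsilon\le1$ for these items,
\begin{equation}\label{eq:own}
\mathrm{cost}_k\le\sum_iy_i+\epsilon\Phi_k(\zeta)+\epsilon\sum_i|y_i-\sigma_i\zeta_i| .
\end{equation}

\textbf{The cost of $k'$.}
Here we know nothing about the strategy, so we use duality.
Consider the reference state of $k'$ at $\one-\zeta$.
Give $M_g$ the shadow price $\mu_{M_g}=1+\epsilon$ if $g$ is on, and $1-\epsilon$ if $g$ is off.
Give the side item of an AND gate the same shadow price as its main item.
Set $\mu_j=c_j$ for all other circuit items.
These prices have two properties.
\begin{itemize}
\item We have $\mu_j\ge c_j$, and the inequality is strict only for main items and for side items of AND gates that are on.
All of these have $\ell^\circ_j=s_j$.
\item In the reference state, each carrier $h$ uses an item of least shadow price $\mu_h$ on its list.
If it leaves an off node, its item has the lowest possible price $1-\epsilon$.
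If it leaves an on node, its first item has the highest possible price $1+\epsilon$, and its remaining items have equal prices.
For an OR gate, this is because the gate is then on.
\end{itemize}
The first property gives $\sum_jc_j(\ell_j-\ell_j^\circ)\ge\sum_j\mu_j(\ell_j-\ell_j^\circ)$.
By the second, the right side is at least
\[
\sum_i\mu_{M_i}\big(y'_i-\sigma_i(1-\zeta_i)\big)+\sum_h\mu_h(x_h-d_h).
\]
Since $|\mu_{M_i}-1|=\epsilon$ and $0\le\mu_h\le2$, we conclude that
\begin{equation}\label{eq:rival}
\mathrm{cost}_{k'}+2\sum_h(d_h-x_h)^+\ge\sum_iy_i'+\epsilon\Phi_{k'}(\one-\zeta)-\epsilon\sum_i|y_i'-\sigma_i(1-\zeta_i)| .
\end{equation}
Substituting \eqref{eq:own} and \eqref{eq:rival} into \eqref{eq:sum} proves the lemma.
\end{proof}

We now rewrite this bound in terms of bids.
Seller $k$ \emph{bids} $a_i$ if it plays the standard strategy with $q_i=\bar q_i+\epsilon a_i$.
Write the rival's price to contested buyer $i$ as $2\bar q_i/(\bar q_i+\epsilon b_i)$, which defines its bid $b_i$.
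The buyer prefers the higher bid, with ties broken by its fixed order.

Let $\theta_i$ be the fraction of its budget that buyer $i$ pays to the rival.
The buyer has top priority on the item $M_i$ of seller $k$, and $q_i\le\sigma_i$.
So it pays all the rest to $k$, and $\theta_i=0$ if it prefers $k$.
Therefore
\[
y_i=(1-\theta_i)q_i,\qquad y_i'=\theta_i(\bar q_i+\epsilon b_i),\qquad \pi_i-y_i+y_i'=\bar q_i+\epsilon\big[\theta_ib_i-(1-\theta_i)a_i\big].
\]
Define $R_0=A_1+\sum_i\bar q_i+\epsilon\phi$, so that $B-R_0=A_2+\sum_i\bar q_i-\epsilon\phi$.
Write the revenues of the two sellers as $R_0+\epsilon W_1$ and $B-R_0+\epsilon W_2$.
Let $f_1=f$ and $f_2(\zeta)=-f(\one-\zeta)$.
By Lemma~\ref{lem:account} and \eqref{eq:phi}, a seller $k$ that plays a standard strategy has, for every $\zeta$,
\begin{equation}\label{eq:W}
W_k\ge f_k(\zeta)+\sum_i\big[\theta_ib_i-(1-\theta_i)a_i\big]-\sum_i\mathrm{err}_i-\delta S .
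\end{equation}
We call the $i$th bracket the \emph{transfer} at buyer $i$.

\subsection{Rationing and Audits}

If the rival fully served every buyer who prefers it, \eqref{eq:W} would reduce to the auction game of Lemma~\ref{lem:copy}.
But its priorities may let it turn a buyer away, depending on which other buyers come.
The next lemma limits this behavior.
It is the only place where we need more from the clearing rule than stability for the tie-broken orders.

\begin{lemma}\label{lem:rationing}
Fix a strategy of $k'$, and let $k$ play a standard strategy.
Let $Y$ be the set of contested buyers who prefer $k'$.
Under deferred acceptance, for $i\in Y$, the fraction $\theta_i$ depends on the bids of $k$ only through $Y$, and it does not increase when $Y$ grows.
\end{lemma}
\begin{proof}
Consider the iteration \eqref{eq:da} on the circuit items of $k'$ and the buyers who value them.
Each of these buyers values exactly one other item, which is a main, threat or shield item of $k$.
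It has top priority on that item, so the whole supply is available to it after the first update.
The prices of threat and shield items do not depend on the bids.
A contested buyer brings its whole budget to the item of $k'$ if it is in $Y$, and nothing otherwise.
The only exception is the first round of the seller-proposing version, where it brings its whole budget regardless of $Y$.

This part of the iteration therefore depends on the bids only through $Y$.
By induction on the rounds, enlarging $Y$ weakly increases the money brought to these items and weakly decreases their availability.
For $i\in Y$, the fraction $\theta_i$ is a nondecreasing function of the amount available to $i$ in the limit.
\end{proof}

The guaranteeing strategy of seller $k$ is the following mixture of standard strategies.
\begin{itemize}
\item With probability $1-\delta/K$, it makes \emph{ordinary} bids $a_i=t_{\alpha_i}$, where $\alpha$ is drawn as in Lemma~\ref{lem:copy} for $f_k$.
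\item With probability $\delta/K$, it \emph{audits}.
It draws a level $\nu\in\{0,\dots,L\}$ with $\Pr[\nu\ge r]=(2/3)^r$ for $0\le r\le L$, and bids $a_i=-2^\nu K$ for all $i$.
\end{itemize}
By the choice of $\epsilon$, all these bids give $q_i\in(0,\sigma_i]$, and all prices have polynomial bit length.

Fix any pure strategy of the rival.
Let $Y_0$ be the set of contested buyers who prefer the rival when $k$ bids $-K$ everywhere.
For $i\in Y_0$, let $\kappa_i$ be the value of $1-\theta_i$ at these bids.
For $i\notin Y_0$, let $\kappa_i=0$.
Ordinary bids give $Y\subseteq Y_0$, and audits give $Y\supseteq Y_0$.

\textbf{Ordinary bids.}
Let $\tau_i$ be the number of bids among $t_0,\dots,t_Q$ at which buyer $i$ prefers the rival.
Apply \eqref{eq:W} with $\zeta_i=1$ exactly when $i$ prefers $k$, that is, when $\alpha_i\ge\tau_i$.
Note that $0\le\sigma_i-q_i\le2\epsilon K\le\delta$.

If $\zeta_i=1$, the transfer is $-t_{\alpha_i}$ and $\mathrm{err}_i\le\delta$.
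If $\zeta_i=0$, then $1-\theta_i\le\kappa_i$ by Lemma~\ref{lem:rationing}.
Also $b_i\ge t_{\tau_i-1}\ge a_i$, and the last two numbers lie in $[-K,K]$.
So the transfer is at least $t_{\tau_i-1}-2K\kappa_i$.
Moreover $\theta_iq_i\le y_i'\le\sigma_i$, which gives
\[
\mathrm{err}_i=y_i+\sigma_i-y_i'\le2(1-\theta_i)q_i+\sigma_i-q_i\le2K\kappa_i+\delta .
\]
Thus $W_k\ge U_{f_k}(\alpha,\tau)-4K\sum_i\kappa_i-\delta n-\delta S$.
By Lemma~\ref{lem:copy} and $n\le S$,
\begin{equation}\label{eq:ordinary}
\E[W_k\mid\text{ordinary}]\ge\val(f_k)-4\delta S-4K\sum_i\kappa_i .
\end{equation}

\textbf{Audits.}
If $i\in Y_0$, then $b_i\ge-K$, and $1-\theta_i\ge\kappa_i$ at every level by Lemma~\ref{lem:rationing}.
Since $\E\,2^\nu\ge(4/3)^L$, the expected transfer is at least $(4/3)^LK\kappa_i-K$.

If $i\notin Y_0$, let $r\ge1$ be the first level at which $i$ prefers the rival.
If there is none, the transfer is always positive.
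Otherwise the transfer is $2^\nu K$ at each level $\nu<r$.
At the other levels it is at least $-2^rK$, because $b_i\ge-2^rK$.
Its expectation is therefore at least
\[
\sum_{\nu<r}\frac13\Big(\frac23\Big)^{\nu}2^\nu K-\Big(\frac23\Big)^r2^rK=-K .
\]
For any $\zeta$, we have $f_k(\zeta)\ge-S$ and $\sum_i\mathrm{err}_i\le2S$.
Hence \eqref{eq:W} gives
\begin{equation}\label{eq:audit}
\E[W_k\mid\text{audit}]\ge(4/3)^LK\sum_i\kappa_i-5KS .
\end{equation}

\textbf{The guarantee.}
We have $(\delta/K)(4/3)^L\ge4$.
So in the mixture, the gain from rationing in \eqref{eq:audit} covers the loss from rationing in \eqref{eq:ordinary}.
Using $|\val(f_k)|\le S$, we obtain
\[
\E\, W_k\ge(1-\delta/K)\val(f_k)-4\delta S-5\delta S\ge\val(f_k)-10\delta S .
\]
Finally, the rank game of $f_2$ is the rank game of $f$ with the roles exchanged.
Hence $\val(f_2)=-\sup_C\inf_D\E f(z)\ge-\val(f)$.
Seller 1 therefore guarantees $R_0+\epsilon\val(f)-10\delta\epsilon S$, and seller 2 guarantees $B-R_0-\epsilon\val(f)-10\delta\epsilon S$.
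This proves Theorem~\ref{thm:simulation}. \qed

\section{Proof of Theorem \ref{thm:rank}}
\label{app:rank}

\subsection{Signal Gadgets}

We use $N$ gadgets on disjoint sets of coordinates.
Gadget $t$ consists of two classes $P_t$ and $Q_t$, each with $d$ coordinates.
Call a rank \emph{high} if it exceeds $1/2$, and \emph{low} otherwise.

Seller 1 is \emph{proper} at gadget $t$ if its ranks are all high on one class and all low on the other.
Its bit is then $+1$ if $P_t$ is high, and $-1$ otherwise.
Seller 2 is proper at $t$ if its ranks on $P_t\cup Q_t$ are all high (bit $+1$) or all low (bit $-1$).
If both sellers are proper, they are in different halves on one class, which determines $z$ there.
On the other class they are in the same half, and we call it the \emph{open} class.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
bits of sellers 1 and 2 & $(+1,-1)$ & $(-1,+1)$ & $(-1,-1)$ & $(+1,+1)$\\
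\midrule
$z$ on $P_t$ & all $1$ & all $0$ & open & open\\
$z$ on $Q_t$ & open & open & all $1$ & all $0$\\
\bottomrule
\end{tabular}
\caption{The outcome of a gadget when both sellers are proper.}
\label{tab:decode}
\end{table}

If $z$ is constant on exactly one class, the gadget \emph{decodes} to the pair of bits given by Table~\ref{tab:decode}.
Otherwise it \emph{fails}.
To encourage proper play we use the function
\[
\Psi_t(z)=\sum_{i\in P_t,\,j\in Q_t}\Big(\frac14-z_iz_j\Big).
\]

A seller's strategy is \emph{regular} if it has the following form.
The seller draws one bit per gadget, from any joint distribution in which each bit is unbiased.
It then draws all ranks independently and uniformly from the halves that these bits prescribe.
A regular strategy is a copula.

\begin{lemma}\label{lem:gadget}
Let one seller be regular and let its rival use any copula.
Put $\psi_t=\E\Psi_t$ if the regular seller is seller 1, and $\psi_t=-\E\Psi_t$ otherwise.
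\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item For every $\rho>0$, the rival is improper at $t$ with probability at most $2d^2\rho+2\psi_t/\rho^2$.
\item If the rival is proper at $t$, the gadget either fails or decodes to the true bits.
The probability that the rival is proper at $t$ and the gadget fails is at most $2/(d+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r$ be the rival's rank vector.
Call a pair $(i,j)\in P_t\times Q_t$ \emph{bad} if $r_i$ and $r_j$ are in different halves and the rival is seller 2, or in the same half and the rival is seller 1.
The rival is improper exactly when some pair is bad.
Let $\xi_{i,j}=|1-2r_i|\,|1-2r_j|$ if the pair is bad, and $\xi_{i,j}=0$ otherwise.

Put $l_i=(1-2r_i)^+$ and $h_i=(2r_i-1)^+$.
A uniform low rank exceeds $r_i$ with probability $l_i$, and a uniform high rank does so with probability $1-h_i$.
If seller 1 is regular, then
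\[
\E[z_iz_j\mid r]=\tfrac12\big[(1-h_i)l_j+l_i(1-h_j)\big]=\tfrac12(l_i+l_j)-\tfrac12\xi_{i,j}.
\]
If seller 2 is regular, then
\[
\E[z_iz_j\mid r]=\tfrac12\big[h_ih_j+(1-l_i)(1-l_j)\big]=\tfrac12(1-l_i-l_j)+\tfrac12\xi_{i,j}.
\]
Since $\E\, l_i=1/4$, in both cases $\sum_{i,j}\E\,\xi_{i,j}=2\psi_t$.
Each $|1-2r_i|$ is uniform on $[0,1]$, so a pair is bad with probability at most $2\rho+\E\,\xi_{i,j}/\rho^2$.
Summing over pairs gives (a).

For (b), the gadget decodes correctly unless $z$ is constant on the open class.
Let $\hat r_i$ be the fractional part of $2r_i$, which is uniform on $[0,1]$.
Given a proper $r$, each class is open with probability $1/2$.
The outcome is then constant on it with probability $\prod_i\hat r_i+\prod_i(1-\hat r_i)$, where $i$ ranges over the class.
By the AM--GM inequality, $\E\prod_i\hat r_i\le\frac1d\sum_i\E\,\hat r_i^{\,d}=1/(d+1)$, and the same bound holds for the other product.
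\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(b)]
Use one gadget per vertex.
Let $G(z)$ count the edges whose two gadgets both decode, with different bits for seller 1.
Put $f=G+(6/\rho^2)\sum_t\Psi_t$, and let $\mathrm{OPT}$ be the maximum cut.

Let seller 1 be regular, with bits given by a maximum cut multiplied by one random sign.
Then $G$ is at least $\mathrm{OPT}$ minus three times the number of gadgets that fail or at which seller 2 is improper.
By Lemma~\ref{lem:gadget}, against every copula,
\[
\E f\ge\mathrm{OPT}-6d^2\rho N-6N/(d+1).
\]
Now let seller 2 be regular, with independent bits.
The bits of seller 1 at its proper gadgets define a partial cut.
So $G$ is at most $\mathrm{OPT}$ plus three times the number of gadgets at which seller 1 is improper.
Against every copula, this gives $\E f\le\mathrm{OPT}+6d^2\rho N$.
Choose a constant $d$ and then a constant power of two $\rho$ such that $6/(d+1)+6d^2\rho\le\nu$.
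\end{proof}

\subsection{Matrix Games with an Exponentially Small Gap}

Our simulation has an exponentially small error, so hardness of the exact value of a succinct game is not enough.
We obtain a gap from the following result of \citet{GKR15}.

\emph{Every language in $\mathrm{P}$ has a public-coin interactive proof, with completeness at least $2/3$ and soundness error at most $1/3$, whose verifier runs in polynomial time and logarithmic space.}
The verifier reads its coins and the prover's messages once.

\begin{lemma}\label{lem:matrix}
Given a circuit computing a dyadic-valued matrix $A:\{\pm1\}^k\times\{\pm1\}^k\to[-1,1]$ and a rational $\gamma\in(0,1)$, it is EXP-hard to distinguish whether the zero-sum game $A$, in which the row player maximizes, has value at least $\gamma$ or at most $-\gamma$.
\end{lemma}
\begin{proof}
Take a language in EXP, and apply the quoted result to its exponentially padded version.
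Configurations of the verifier, including a clock, are strings whose length is polynomial in the unpadded input.
Let $H$ be the number of strings of this length, and make sure that one of them is not a configuration.
Each configuration accepts, rejects, tosses a coin or reads one bit from the prover.
It rejects if the clock has expired.
Its type and its successors are computable in polynomial time.

Let $V^*(s)$ be the maximum acceptance probability from $s$ when the prover knows the configuration, as it does with public coins.
At the initial configuration $s_0$, this is at least $2/3$ on yes-instances and at most $1/3$ on no-instances.
Consider the usual linear constraints for this decision process, together with a bound at $s_0$:
\begin{itemize}
\item $V(s)\ge V(s')$ for each successor $s'$ of a prover configuration $s$;
\item $V(s)\ge\frac12(V(s')+V(s''))$ for each coin configuration $s$ with successors $s'$ and $s''$;
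\item $V(s)\ge1$ for each accepting configuration $s$;
\item $V(s_0)\le3/8$.
\end{itemize}
The row player chooses a constraint and the column player chooses a string.
A mixed column strategy $y$ defines $V=Hy$.
The payoff is the signed amount by which $V$ violates the chosen constraint.
It is affine in $y$, so it defines a matrix game with entries in $[-H,H]$.

On a no-instance, the column player uses $y=V^*/H$ and puts the remaining probability on the unused string.
The value is then at most $0$.
On a yes-instance, suppose that all violations are at most $e\ge0$.
Backward induction on the clock gives $V(s_0)\ge V^*(s_0)-He$.
Thus $3/8+e\ge2/3-He$, and $e\ge1/(8H)$.
Subtract $1/(16H)$ from all entries and divide by $2H$ to obtain $\gamma=1/(32H^2)$.
Finally, duplicate rows and columns so that both are indexed by $\{\pm1\}^k$.
\end{proof}

\subsection{Sending Two Messages at Once}

A rival can make the failure of a gadget depend on the regular seller's bit.
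This would distort the regular seller's mixed strategy by much more than $\gamma$.
We prevent it by writing each message bit as a product of many gadget bits.

\begin{proof}[Proof of Theorem~\ref{thm:rank}(a)]
Take $A$, $k$ and $\gamma$ from Lemma~\ref{lem:matrix}.
Let $M\ge2$ be the least integer with $2k2^{-M}\le\gamma/8$.
Put $N=kM$ and $d=8N$, and let $\rho$ be the largest power of two with $4d^2N\rho\le\gamma/8$.

Divide the $N$ gadgets into $k$ blocks of size $M$.
A vector of $N$ bits \emph{encodes} the message in $\{\pm1\}^k$ formed by its products over the blocks.
If all gadgets decode, let $G(z)=A(x,y)$, where $x$ and $y$ are encoded by the decoded bits of sellers 1 and 2.
Otherwise let $G(z)=0$.
The function
\[
f=G+\frac4{\rho^2}\sum_t\Psi_t
\]
has a circuit that can be constructed in polynomial time.

Suppose that $A$ has value at least $\gamma$.
Seller 1 draws $x$ from an optimal strategy for $A$.
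It draws bits $\alpha_1,\dots,\alpha_N$ uniformly among those that encode $x$, and then draws its ranks independently from the prescribed halves.
Since $M\ge2$, this strategy is regular.

Fix a rank vector $w$ of seller 2 that is proper at all gadgets, and let $y$ be the message that its bits encode.
Given $\alpha$, the gadgets decode independently.
Gadget $t$ does so with probability $e_t+e'_t\alpha_t$, where $e_t\in[0,1]$ and $|e'_t|\le1/2$ depend only on $w$.
Given $x$, the product of any nonempty proper subset of the bits in a block has mean zero.
So all gadgets of block $\ell$ decode with probability
\[
\prod_{t\text{ in block }\ell}e_t+x_\ell\prod_{t\text{ in block }\ell}e_t' ,
\]
and the second term has absolute value at most $2^{-M}$.
The blocks are independent given $x$.
Hence $\Pr[\text{all decode}\mid x,w]$ is within $k2^{-M}$ of $\prod_{t\le N}e_t$, which does not depend on $x$.
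Since $\E_xA(x,y)\ge\gamma$, it follows that
\[
\E[G\mid w]\ge\gamma\prod_{t\le N}e_t-k2^{-M}\ge\gamma\Pr[\text{all decode}\mid w]-\gamma/8 .
\]

Now let seller 2 use any copula, and let $p$ be the probability that it is improper at some gadget.
By Lemma~\ref{lem:gadget}(b), with probability at least $1-p-2N/(d+1)\ge3/4-p$ it is proper everywhere and all gadgets decode.
Since $G\ge-1$, we obtain
\[
\E\, G\ge\gamma(3/4-p)-\gamma/8-p\ge5\gamma/8-2p .
\]
By Lemma~\ref{lem:gadget}(a), $2p\le\gamma/8+(4/\rho^2)\sum_t\psi_t$.
Therefore $\E f\ge\gamma/2$ against every copula, and $\val(f)\ge\gamma/2$.

If $A$ has value at most $-\gamma$, let seller 2 encode an optimal column strategy in the same way.
Lemma~\ref{lem:gadget} holds for either seller, so the same calculation applied to $-f$ gives $\E f\le-\gamma/2$ against every copula of seller 1.
Hence $\val(f)\le-\gamma/2$.
\end{proof}

\end{document}
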